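# Unique Solvability Is Equivalent to Linear Convergence of One Multi-step Iterative Algorithm for Additive Classes of Lipschitz Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems for variational inclusions usually come with a convergent Mann, Ishikawa or three-step iteration. We show that a multi-step iteration is always available in the following setting. Consider all Lipschitz maps on Banach spaces that satisfy a translation-invariant list of inequalities, each linear in the $p$th powers of norms. Every equation in such a class has a unique solution if and only if one Noor-type iteration reduces both error and residual by a fixed factor throughout the class. Its coefficients are fixed real numbers (matrices for systems), not confined to $[0,1]$, and it tolerates vanishing errors and perturbations within the class. For finitely many rational hypotheses in Hilbert space, the coefficients can be found by a search, although the number of steps has no computable bound. We apply the result to the quasi-variational inequality of Liu, Zhu, Kang and Ume on the exact range of constants that guarantees uniqueness.

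*2020 Mathematics Subject Classification*: 47J25, 47J20, 49J40.

*Key words and phrases*: Quasi-variational inequality; Multi-step iterative algorithm with errors; Resolvent operator; Unique solvability; Linear convergence.

## 1. Introduction

Much of the theory of variational inclusions follows one pattern. The inclusion is rewritten as a fixed point equation, norm inequalities are imposed on the data, and a contraction estimate yields both a solution and a convergent iteration. The iterations go back to Mann [15], Ishikawa [9] and Noor [18]. In 1994, Hassouni and Moudafi [7] combined the pattern with graph-convergent perturbations. In 2006, Liu, Zhu, Kang and Ume [13] treated the problem

$$h\in g(u)-N(a(u),b(u),c(u))+W(g(u),d(u)) \tag{1.1}$$

under six lists of hypotheses, and drew the same conclusion from each: there is a unique solution, and a perturbed three-step algorithm converges to it. Better sufficient conditions for related problems appear in [16, 22].

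This repetition raises a question. If a list of hypotheses guarantees a unique solution, for whatever reason, must an iteration of this kind find it? Under strong pseudo-contractivity, Rhoades and Şoltuz [19] showed that multi-step iterations converge exactly when the Mann iteration does. That result might suggest that extra steps add nothing.

In this paper we answer the question affirmatively for the *additive classes* of Section 2, provided that the number of steps is free and the coefficients may be arbitrary reals or matrices. These classes are defined by homogeneous, translation-invariant inequalities that include a Lipschitz bound. The main result, Theorem 4.2, has two ingredients.

1. Unique solvability throughout the class forces one finite formula to approximate the solution of every member.
2. Every such formula can be imitated, to any accuracy, by a Noor-type iteration that carries only two vectors from step to step (Theorem 3.1).

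Without uniqueness or additivity, existence alone is equivalent to a uniform reduction of the residual by the best of finitely many such iterations (Theorem 4.1). We make no claim of efficiency: the number of steps and the coefficients can be very large.

For one bounded linear operator, the corresponding fact is the classical consequence of Runge's theorem on polynomial iterations [17]. For nonlinear classes, performance estimation [5] and integral quadratic constraints [11] analyse or design methods of a prescribed form, and [21] studies the memory of first-order methods. Proof mining [10] extracts bounds from given proofs, and converses of the contraction principle [3] start from a given map. To our knowledge, none of these derives a convergent iteration from solvability alone.

Several tools are borrowed. Our compactness argument is a form of Herbrand's theorem for metric structures; see Goldbring [6]. Computing in a register that already holds data, and restoring it afterwards, is an idea of Ben-Or and Cleve [2]; small parameters are used for a related purpose in [4]. Theorem 4.4 adapts the usual proof of an Archimedean Positivstellensatz, as in [8].

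## 2. Preliminaries

Fix $n\ge1$, $p\in[1,\infty)$ and $\Lambda>0$. For a real Banach space $X$, give $X^n$ the norm $(\sum\|x_i\|^p)^{1/p}$. A real $n\times n$ matrix acts on $X^n$ with norm bounded independently of $X$. Given $R=(R_1,\dots,R_n):X^n\to X^n$ and $f\in X^n$, we seek $u\in X^n$ with

$$R(u)=f. \tag{2.1}$$

For $v\in X^n$, put $R^v(x)=R(v+x)-R(v)$.

**Definition 2.1.** An *expression* is built from finitely many $X$-valued variables by taking real linear combinations and by substituting $n$ expressions into some $R_i$. Formally, expressions form a vector space whose basis consists of the variables and the recursively defined symbols $R_i(t_1,\dots,t_n)$.

A *hypothesis* is a requirement that
$$(\|t_1\|^p,\dots,\|t_m\|^p)\in C\quad\text{for all values of the variables},$$
where the $t_i$ are expressions and $C\subset\mathbb R^m$ is a closed cone, not necessarily convex. It is *linear* if it has the form $\sum c_i\|t_i\|^p\ge0$, with $c_i\in\mathbb R$.

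**Definition 2.2.** Let $\mathcal K$ consist of all pairs $(X,R)$ satisfying a given, possibly infinite, list of hypotheses. We call $\mathcal K$ *admissible* if

1. the list includes $\|R(x)-R(y)\|^p\le\Lambda^p\|x-y\|^p$;
2. $R\in\mathcal K$ implies $R^v\in\mathcal K$ for all $v$;
3. some member has $X\ne\{0\}$.

An admissible class is *additive* if all its hypotheses are linear.

The definition covers the following cases.

(a) For $p=2$, the parallelogram law is a pair of linear hypotheses and restricts $X$ to Hilbert spaces. By polarization, strong monotonicity, cocoercivity, firm nonexpansiveness, cyclic monotonicity, and the relaxed Lipschitz and generalized pseudo-contractive conditions are then given by linear hypotheses.

(b) In any Banach space, accretivity is given by the linear hypotheses $\|x-y+\lambda(R(x)-R(y))\|^p\ge\|x-y\|^p$, $\lambda>0$.

(c) Suppose a square system is assembled linearly from Lipschitz maps $\Phi_i$, for example operators and resolvents. Introduce unknowns $\xi_i,y_i$ for their arguments and values. The system then consists of the equations $y_i-\Phi_i(\xi_i)=0$ and of linear equations. Each $\Phi_i$ is an expression in the resulting map $R$. Changing the added right-hand sides, or passing to $R^v$, only translates the arguments and values of the $\Phi_i$. Thus hypotheses on the $\Phi_i$ that are invariant under these translations define an admissible class.

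Let $\mathcal T$ be the space of expressions in $x=(x_1,\dots,x_n)$, and write $t^R(f)$ for the value of $t$ at $x=f$. Each $R\in\mathcal K$ with $R(0)=0$, together with an $f\neq0$, defines a seminorm
$$\nu(t)=\|t^R(f)\|/\|f\|,\qquad t\in\mathcal T.$$
Let $\Omega$ be the set of these seminorms, with the topology of pointwise convergence. We extend $\nu$ to $\mathcal T^n$ by taking $\ell^p$ sums.

**Lemma 2.1.** *Let $\mathcal K$ be admissible.*

(i) *$\Omega$ is compact.*

(ii) *Every $\nu\in\Omega$ arises from a triple $(X,R,f)$ in which $\|f\|=1$, $X$ is separable, and $\{t^R(f):t\in\mathcal T\}$ is dense in $X$.*

(iii) *If $\mathcal K$ is additive, then $\{\nu^p:\nu\in\Omega\}$ is convex.*

*Proof.* Induction on $t$ gives $\nu(t)\le C_t$ for all $\nu\in\Omega$. By Tychonoff's theorem, the closure of $\Omega$ is compact. Let $\nu$ lie in this closure. It is a seminorm with $\nu(x)=1$ and $\nu(R(0))=0$. Because the cones are closed, it satisfies every hypothesis after elements of $\mathcal T$ are substituted for the variables.

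Let $X$ be the completion of $\mathcal T/\ker\nu$. The Lipschitz hypothesis shows that the formal map $R$ is well defined on the quotient and extends to $X^n$. All hypotheses hold on a dense subspace, hence on $X$. So $(X,R)\in\mathcal K$, and $\nu$ arises from the image $f$ of $x$. Expressions with rational coefficients are dense in $X$. This proves (i) and (ii).

For (iii), represent $\nu,\nu'$ as in (ii) and let $0<\lambda<1$. Give $X\oplus X'$ the norm $(\lambda\|y\|^p+(1-\lambda)\|y'\|^p)^{1/p}$. The map $R\oplus R'$ satisfies every linear hypothesis that $R$ and $R'$ satisfy. With the vector $(f,f')$, it realizes $\lambda\nu^p+(1-\lambda)\nu'^p$. ∎

**Lemma 2.2** ([12]). *Let nonnegative sequences satisfy $\alpha_{j+1}\le(1-\delta_j)\alpha_j+\delta_j\beta_j+\gamma_j$, where $\delta_j\le1$, $\sum\delta_j=\infty$, $\beta_j\to0$ and $\sum\gamma_j<\infty$. Then $\alpha_j\to0$.*

## 3. A Perturbed Multi-step Iterative Algorithm with Errors

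**Definition 3.1.** A *$k$-step scheme* consists of a number $\tau>0$ and real $n\times n$ matrices $A_1,\dots,A_k$. With $T(y)=y-\tau(R(y)-f)$, it sends $v$ to $S(v)=y_k$, where

$$y_0=v,\qquad y_i=(I-A_i)v+A_iT(y_{i-1})\quad(1\le i\le k). \tag{3.1}$$

For $n=1$, coefficients in $[0,1]$ and $k=1,2,3$, these are the Mann, Ishikawa and Noor iterations for $T$. Every scheme satisfies

$$\|S(v)-v\|\le C\|R(v)-f\|, \tag{3.2}$$

where $C$ depends only on the scheme, $p$ and $\Lambda$.

**Algorithm 3.1.** Fix a scheme and maps $R^{(j)}:X^n\to X^n$, and put $T_j(y)=y-\tau(R^{(j)}(y)-f)$. Starting from any $u_0$, set

$$
\begin{aligned}
y_{j,0}&=u_j,\\
y_{j,i}&=(I-A_i)u_j+A_iT_j(y_{j,i-1})+e_{j,i}\quad(1\le i\le k),\\
u_{j+1}&=(1-a_j-b_j)u_j+a_jy_{j,k}+b_jz_j .
\end{aligned}
$$

Here $e_{j,i}\to0$ as $j\to\infty$, and $\{z_j\}$ is bounded. The weights satisfy $a_j,b_j\ge0$, $a_j+b_j\le1$ and $\sum a_j=\infty$, and either $\sum b_j<\infty$ or $b_j=o(a_j)$.

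**Algorithm 3.2.** Fix schemes $S_1,\dots,S_m$. Let $u_{j+1}$ be a point of least residual $\|R(\cdot)-f\|$ among $S_1(u_j),\dots,S_m(u_j)$.

The next theorem says that (3.1) can imitate every explicit method with fixed coefficients, however many earlier vectors that method combines. It uses only Lipschitz continuity.

**Theorem 3.1.** *Let $t\in\mathcal T^n$ and $\varepsilon>0$. For every sufficiently small $\tau>0$, there is a scheme with parameter $\tau$ such that*

$$\big\|S(v)-v-t^{R^v}(f-R(v))\big\|\le\varepsilon\|f-R(v)\| \tag{3.3}$$

*for every Banach space $X$, every $\Lambda$-Lipschitz $R:X^n\to X^n$, and all $v,f$.*

*Proof.* Put $G(d)=f-R(v+d)$. In the variable $d=y-v$, a step of (3.1) is the map
$$N_{A,\tau}(d)=A(d+\tau G(d)).$$
Below, $G$ ranges over all $\Lambda$-Lipschitz self-maps of all spaces $X^n$, and constants never depend on $G$ or $X$.

*Step 1: attainable operations.* An *operation* $P$ assigns to each $G$ a map $P_G:X^n\to X^n$ such that, for some constant $C_P$, the map $P_G$ is $C_P$-Lipschitz and $\|P_G(0)\|\le C_P\|G(0)\|$. Let $\delta(P,Q)$ be the least $\delta\ge0$ with
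$$\|P_G(d)-Q_G(d)\|\le\delta\,(\|d\|+\|G(0)\|)\quad\text{for all }G,d.$$
Compositions of operations are operations, and

$$\delta(P'Q',PQ)\le\delta(P',P)\big(1+C_Q+\delta(Q',Q)\big)+C_P\,\delta(Q',Q). \tag{3.4}$$

Let $\mathcal N_\tau$ be the set of finite compositions of the operations $N_{A,\tau}$, with $\tau$ fixed and the matrices arbitrary. Call $P$ *attainable* if its $\delta$-distance from $\mathcal N_\tau$ tends to zero as $\tau\downarrow0$. Attainable operations are closed under $\delta$-limits and, by (3.4), under composition.

*Step 2: matrices and flows.* Each operation $d\mapsto Ad$ is attainable, since it is the limit of $N_{A,\tau}$.

Let $\phi_\eta$, $0\le\eta\le1$, be the flow of $\dot d=G(d)$. Gronwall's inequality gives

$$\|G(\phi_\eta(d))\|\le e^{\Lambda}\|G(d)\|,\qquad
\|\phi_\eta(d)-d-\eta G(d)\|\le\Lambda e^{\Lambda}\eta^2\|G(d)\|. \tag{3.5}$$

Summing the local errors of Euler's method, we get
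$$\big\|N_{I,\tau}^{\lfloor\eta/\tau\rfloor}(d)-\phi_\eta(d)\big\|\le C\tau\|G(d)\|.$$
Since $\|G(d)\|\le\|G(0)\|+\Lambda\|d\|$, each $\phi_\eta$ is attainable.

*Step 3: translations.* A *field* $s$ assigns to each $G$ a vector $s_G\in X^n$ with $\|s_G\|\le C\|G(0)\|$. Let $\mathcal V$ be the set of fields for which $d\mapsto d+s_G$ is attainable. It contains $0$ and is closed under addition.

If $s\in\mathcal V$ and $A$ is invertible, then $As\in\mathcal V$, because
$$d+As=A(A^{-1}d+s).$$
Every matrix is a sum of two invertible ones, so $\mathcal V$ is closed under all matrices.

We claim that $s\in\mathcal V$ implies $G(s)\in\mathcal V$. For $0<\eta\le1$, consider
$$P_\eta(d)=\eta^{-1}\big(\phi_\eta(\eta d+s)-s\big).$$
This operation shrinks $d$, adds $s$, follows the flow, subtracts $s$ and enlarges the result. Each of these five operations is attainable, so $P_\eta$ is attainable. By (3.5),
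$$\|P_\eta(d)-d-G(s)\|\le\Lambda\eta\|d\|+\Lambda e^{\Lambda}\eta\|G(s+\eta d)\|
\le C\eta\,(\|d\|+\|G(0)\|).$$
Letting $\eta\to0$ proves the claim.

*Step 4: expressions.* We have $f-R(v)=G(0)$ and $R^v(s)=G(0)-G(s)$. Matrices extract, move and combine components. Hence Step 3 and induction on expressions show that the field $t^{R^v}(G(0))$ belongs to $\mathcal V$. For all small $\tau$, its translation is therefore within $\varepsilon$ of an element of $\mathcal N_\tau$. Evaluating at $d=0$ gives (3.3). ∎

**Remark 3.1.** By (3.4), a scheme depends continuously on its coefficients in the metric $\delta$. They may therefore be chosen rational.

## 4. Existence and Convergence

We begin with classes in which only existence is known.

**Theorem 4.1.** *For an admissible class $\mathcal K$, the following are equivalent.*

(a) *Every $R\in\mathcal K$ is surjective.*

(b) *Whenever $(X,R)\in\mathcal K$, $X$ is separable and $R(v)\ne f$, there is $u$ with $\|R(u)-f\|<\|R(v)-f\|$.*

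(c) *For each $\theta\in(0,1)$, there are schemes $S_1,\dots,S_m$ such that*
$$\min_i\|R(S_i(v))-f\|\le\theta\|R(v)-f\|\quad\text{for all }R\in\mathcal K\text{ and all }v,f.$$

*With the schemes of* (c), *Algorithm 3.2 converges to a solution $u$ of* (2.1), *and $\|u_j-u\|\le C\theta^j\|R(u_0)-f\|$, with $C$ independent of $R$, $f$ and $u_0$.*

*Proof.* Suppose the inequality in (c) holds for one $\theta<1$. Then the residuals in Algorithm 3.2 decrease geometrically. By (3.2), the iterates are Cauchy and converge to a solution at the stated rate. Thus (c) implies (a), and clearly (a) implies (b).

For $0<\theta\le1$, consider the statement

$$\text{for every }\nu\in\Omega\text{ there is }t\in\mathcal T^n\text{ with }\nu(R(t)-x)<\theta. \tag{4.1}$$

By the density in Lemma 2.1(ii), condition (b) gives (4.1) for $\theta=1$, and (a) gives it for every $\theta$.

Assume (4.1). The open sets $\{\nu:\nu(R(t)-x)<\theta'\}$, with $t\in\mathcal T^n$ and $\theta'<\theta$, cover $\Omega$. Compactness gives $t_1,\dots,t_m$ and $\theta'<\theta$ such that

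$$\min_i\nu(R(t_i)-x)<\theta'\quad\text{for all }\nu\in\Omega. \tag{4.2}$$

For $R\in\mathcal K$, put $r=f-R(v)$. Applying (4.2) to $(R^v,r)$ gives
$$\min_i\big\|R\big(v+t_i^{R^v}(r)\big)-f\big\|\le\theta'\|r\|,$$
which is also true when $r=0$. Replace each $t_i$ by a scheme from Theorem 3.1, with $\Lambda\varepsilon<\theta-\theta'$. We obtain the inequality in (c) with a factor smaller than $\theta$.

Taking $\theta=1$ shows that (b) implies (a). Taking arbitrary $\theta$ shows that (a) implies (c). ∎

For additive classes with uniqueness, no selection among schemes is needed.

**Theorem 4.2.** *For an additive class $\mathcal K$, the following are equivalent.*

(a) *Equation* (2.1) *has exactly one solution for every $R\in\mathcal K$ and every $f$.*

(b) *For every $\theta\in(0,1)$, there is one scheme $S$ such that, for all $R\in\mathcal K$ and all $v,f$,*

$$\|R(S(v))-f\|\le\theta\|R(v)-f\|, \tag{4.3}$$

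$$\|S(v)-u\|\le\theta\|v-u\|\quad\text{whenever }R(u)=f. \tag{4.4}$$

(c) *Such a scheme exists for some $\theta\in(0,1)$.*

*In this case, there is also $\sigma>0$ such that*

$$\sigma\|u-v\|\le\|R(u)-R(v)\|\quad\text{for all }R\in\mathcal K\text{ and all }u,v. \tag{4.5}$$

*Proof.* Clearly (b) implies (c). Under (c), inequality (4.3) gives existence, as in Theorem 4.1. Every solution $v$ satisfies $S(v)=v$, so (4.4) gives uniqueness.

Assume (a). By injectivity, the continuous function $\nu\mapsto\nu(R(x))$ is positive on $\Omega$. Let $\sigma>0$ be its minimum. Applying this bound to $(R^v,u-v)$ gives (4.5).

Given $\theta$, put $\varepsilon=\theta\sigma/(2\Lambda)$. As in (4.2), choose $t_1,\dots,t_m$ with $\min_i\nu(R(t_i)-x)<\varepsilon$ on $\Omega$. By Lemma 2.1(iii), the set
$$Z=\big\{\big(\nu(R(t_i)-x)^p\big)_{i=1}^m:\nu\in\Omega\big\}\subset\mathbb R^m$$
is convex. It is disjoint from $[\varepsilon^p,\infty)^m$. Separating the two sets gives weights $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_iz_i\le\varepsilon^p$ for all $z\in Z$. By Jensen's inequality,

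$$\sum_i\lambda_i\,\nu(R(t_i)-x)\le\varepsilon\quad\text{for all }\nu\in\Omega. \tag{4.6}$$

Set $t=\sum\lambda_it_i$. Let $R\in\mathcal K$, $R(u)=f$ and $r=f-R(v)$. From (4.5) and (4.6),
$$
\big\|v+t^{R^v}(r)-u\big\|
\le\sum_i\lambda_i\big\|v+t_i^{R^v}(r)-u\big\|
\le\frac1\sigma\sum_i\lambda_i\big\|R^v\big(t_i^{R^v}(r)\big)-r\big\|
\le\frac\varepsilon\sigma\|r\|.
$$
Theorem 3.1, with accuracy $\varepsilon/\sigma$, now supplies a scheme satisfying
$$\|S(v)-u\|\le\frac{2\varepsilon}{\sigma}\|r\|=\frac\theta\Lambda\|r\|.$$
Both (4.3) and (4.4) follow, because $R$ is $\Lambda$-Lipschitz. ∎

**Remark 4.1.** For a fixed scheme, (4.3) and (4.4) are themselves linear hypotheses, invariant under $R\mapsto R^v$. Hence a family of $\Lambda$-Lipschitz maps admits such a scheme *if and only if* it is contained in an additive class of bijections.

**Theorem 4.3.** *Let $\mathcal K$ be an additive class of bijections, and choose a scheme as in Theorem 4.2*(b). *Let $R$ and $R^{(j)}$ be members of $\mathcal K$ on the same space, with $R^{(j)}\to R$ pointwise. Then Algorithm 3.1 converges strongly to the solution $u$ of* (2.1).

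*Proof.* Let $w_j$ solve $R^{(j)}(w_j)=f$. By (4.5),
$$\|w_j-u\|\le\sigma^{-1}\|R^{(j)}(u)-R(u)\|\to0.$$
The steps of the scheme are uniformly Lipschitz, so the errors $e_{j,i}$ change its output by at most $C\max_i\|e_{j,i}\|$. Applying (4.4) to $R^{(j)}$ gives
$$\|y_{j,k}-u\|\le\theta\|u_j-u\|+\beta_j,\qquad
\beta_j=2\|w_j-u\|+C\max_i\|e_{j,i}\|\to0.$$
Consequently,
$$\|u_{j+1}-u\|\le(1-(1-\theta)a_j)\|u_j-u\|+a_j\beta_j+b_j\sup_i\|z_i-u\|.$$
Lemma 2.2 applies under either condition on $b_j$. ∎

We next show that the scheme can be found, together with a proof that merely adds up instances of the hypotheses and squares.

Let $p=2$. Suppose that the additive class $\mathcal K$ is given by the parallelogram law and finitely many further linear hypotheses, with all coefficients rational. Let $V$ be the rational vector space of formal inner products of rational expressions in $x$, that is, their symmetric square. Let $Q\subset V$ consist of the nonnegative rational combinations of

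- the squares $\|t\|^2$;
- the left sides of the hypotheses, with rational expressions substituted for the variables;
- the forms $-\|R_i(0)\|^2$.

For a scheme $S$, let $s\in\mathcal T^n$ be the expression for $S(0)$ with right-hand side $x$. Write $s(R(x))$ for the result of substituting $R(x)$ for $x$.

**Theorem 4.4.** *In this setting, let $\theta\in(0,1)$ be rational. Every member of $\mathcal K$ is bijective if and only if some rational scheme satisfies*

$$\theta^2\|x\|^2-\|R(s)-x\|^2\in Q,\qquad \theta^2\|x\|^2-\|s(R(x))-x\|^2\in Q. \tag{4.7}$$

*Thus an enumeration of rational schemes and elements of $Q$ halts exactly when every member is bijective, and it then returns a scheme satisfying* (4.3) *and* (4.4).

*Proof.* Elements of $Q$ are nonnegative on $\Omega$. Nonnegativity of the two forms in (4.7), applied to the maps $R^v$, is exactly (4.3) and (4.4). This proves sufficiency.

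For necessity, Theorem 4.2 with $\theta/2$ and Remark 3.1 give a rational scheme for which both forms are strictly positive on $\Omega$. It remains to show that every $q\in V$ that is strictly positive on $\Omega$ lies in $Q$.

Put $e=\|x\|^2$. For each rational expression $t$, we have $Ce-\|t\|^2\in Q$ for some $C$. This follows by induction, using the parallelogram identity, the Lipschitz hypothesis and the forms $-\|R_i(0)\|^2$. By polarization, for every $q'\in V$ there is $C$ with $Ce\pm q'\in Q$. Therefore
$$\pi(q')=\inf\{c\in\mathbb Q:ce-q'\in Q\}$$
is finite from above and sublinear over $\mathbb Q$. It is finite from below because it dominates the value of $q'$ at any point of $\Omega$.

The Hahn–Banach theorem, whose proof applies to rational vector spaces, gives a $\mathbb Q$-linear map $\ell:V\to\mathbb R$ with $\ell\le\pi$ and $\ell(-q)=\pi(-q)$. Then $\ell\ge0$ on $Q$ and $\ell(e)=1$. So $\ell$ defines a semi-inner product on the rational expressions. As in Lemma 2.1, the separated completion is a real Hilbert space carrying a member of $\mathcal K$ with $R(0)=0$.

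Thus $\ell$ is evaluation at a point of $\Omega$, and $\pi(-q)=-\ell(q)<0$. Hence $ce+q\in Q$ for some $c<0$, and so $q\in Q$. ∎

## 5. Examples

The first two examples apply the theorems. The last two show their limits.

**Example 5.1 (problem (1.1)).** Let $H$ be a Hilbert space, let each $W(\cdot,y)$ be maximal monotone, and fix $\rho>0$. Put
$$M(x,y,z)=N(a(x),b(y),c(z)),\qquad J(z,x)=(I+\rho W(\cdot,d(x)))^{-1}(z).$$
The solutions of (1.1) are the zeros of
$$R(u)=g(u)-J\big((1-\rho)g(u)+\rho M(u,u,u)+\rho h,\ u\big).$$
For this $R$ and $f=0$, the map $T$ of Definition 3.1 is the map (3.2) of [13].

After Lipschitz constants are multiplied, the structural assumptions of [13, Theorem 4.1] give the following.

- The map $I-g$ is $l$-Lipschitz, and each $J(z,\cdot)$ is $\kappa$-Lipschitz.
- The map $M$ is $L_i$-Lipschitz in its $i$th argument.
- If $\Delta_iM$ is the change caused by an increment $\Delta$ of that argument, then
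$$\langle\Delta_1M,\Delta\rangle\le\xi\|\Delta\|^2,\qquad
\langle\Delta_2M,\Delta\rangle\le-\zeta\|\Delta\|^2,\qquad
\langle\Delta_3M,\Delta\rangle\ge\eta\|\Delta\|^2.$$

In the quaternions $\mathbb H$, let $D$ be the set of sums $z_1+z_2+z_3$ with $|z_i|\le L_i$, $\operatorname{Re}z_1\le\xi$, $\operatorname{Re}z_2\le-\zeta$ and $\operatorname{Re}z_3\ge\eta$. Assume $D\neq\emptyset$, and define

$$\sigma=\tfrac12\min_{|\gamma-1|\le l,\ z\in D}\Big(|(1+\rho)\gamma-\rho z|-|(1-\rho)\gamma+\rho z|\Big)-\kappa. \tag{5.1}$$

*These assumptions guarantee a unique solution in every Hilbert space if and only if $\sigma>0$. In that case, one scheme with real scalar coefficients converges linearly for all such problems. Algorithm 3.1 also converges if $W$ is replaced by maximal monotone operators $W_j(\cdot,y)$ that graph-converge to $W(\cdot,y)$ and satisfy the same bound $\kappa$.*

*Proof.* Write $w=(1-\rho)\gamma+\rho z$. The condition $\sigma>0$ says that $|\gamma-w/2|>|w|/2+\kappa$ for all pairs in (5.1).

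If $\sigma\le0$, some pair has $\gamma=\omega w+\mu$ with $|\omega-\frac12|\le\frac12$ and $|\mu|\le\kappa$. On $H=\mathbb H$, take $h=0$ and
$$g(u)=\gamma u,\qquad M(x,y,y')=z_1x+z_2y+z_3y',\qquad J(y,x)=\omega y+\mu x.$$
These can be realized with $a,b,c,d$ multiples of the identity. The map $J(\cdot,x)$ is firmly nonexpansive, so it is a resolvent by Minty's theorem. All the assumptions hold and $R=0$, so uniqueness fails.

Let $\sigma>0$. If $(\gamma,z)$ is a pair in (5.1), so is $(\gamma_0,z_0)=(\operatorname{Re}\gamma,\operatorname{Re}z)$. Hence $\gamma_0(\gamma_0-z_0)>0$. This forces $l<1$, so $\gamma_0>0$ and $\gamma_0>z_0$. Therefore

$$\operatorname{Re}(\gamma-w/2)=\tfrac12\big(\gamma_0+\rho(\gamma_0-z_0)\big)>0. \tag{5.2}$$

For $u\ne v$, divide the increments of $u$, $g(u)$ and $M(u,u,u)$ by $\|u-v\|$. Identify their span isometrically with a subspace of $\mathbb H$, sending the first vector to $1$. The other two vectors form a pair $(\gamma,z)$ in (5.1): change the arguments of $M$ one at a time, and project the three increments onto the span.

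Firm nonexpansiveness and the bound $\kappa$ place $(R(u)-R(v))/\|u-v\|$ within $|w|/2+\kappa$ of $\gamma-w/2$. With (5.2), this gives

$$\|R(u)-R(v)+\lambda(u-v)\|\ge\sigma\|u-v\|\quad\text{for all }\lambda\ge0. \tag{5.3}$$

Also, $R$ has a Lipschitz constant $\Lambda$ depending only on the given constants.

The $\Lambda$-Lipschitz maps satisfying (5.3) form an additive class with $n=1$, and all of them are bijective. Indeed, $R+\lambda I$ is bijective for $\lambda>\Lambda$. By (5.3) and the contraction principle, bijectivity persists when $\lambda\ge0$ is changed by less than $\sigma$, so it holds at $\lambda=0$.

Theorem 4.2 now applies. Graph convergence gives pointwise convergence of resolvents [1], so Theorem 4.3 applies as well. ∎

For a comparison, take $g=I$ and $\rho=1$. Let $M$ depend only on its first argument, with $L_1=L$ and $0<\xi<\min\{1,L\}$. Then $\sigma>0$ becomes

$$\kappa<\tfrac12\Big(\sqrt{L^2+4(1-\xi)}-L\Big). \tag{5.4}$$

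This allows a positive $\kappa$ for every $L$. At the same $\rho$, the contraction estimate of [13] requires $\kappa+L<1$.

**Example 5.2 (indefinite gradients).** Consider the gradients $R=\nabla\varphi$ on Hilbert spaces that satisfy
$$\sigma\|u-v\|\le\|R(u)-R(v)\|\le\Lambda\|u-v\|,\qquad 0<\sigma\le\Lambda.$$
They form an additive class, because the gradient property amounts to cyclic monotonicity of $R+\Lambda I$. We check Theorem 4.1(b), absorbing $f$ into $\varphi$.

Let $r=R(v)\ne0$ and $e=r/\|r\|$. For $t>0$, the function $\psi(y)=(\varphi(y+te)-\varphi(y))/t$ satisfies
$$\|\nabla\psi\|\ge\sigma,\qquad |\psi-\langle R,e\rangle|\le\Lambda t.$$
Follow its normalized descent flow from $v$ for time $s$, with $t=\sigma s/(4\Lambda)$. We reach a point $u$ with $\|u-v\|\le s$ and $\langle R(u)-r,e\rangle\le-\sigma s/2$. For small $s$,
$$\|R(u)\|^2\le\|r\|^2-\sigma s\|r\|+\Lambda^2s^2<\|r\|^2.$$

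Thus all members are bijective, and one scheme (3.1) converges linearly for all of them, with no convexity assumption. In $\mathbb R^d$, Su, Zhang and Zhao [20] give a different method for such maps, with an explicit complexity bound.

**Example 5.3 (the restrictions are needed).** Throughout, $n=1$ and $f=0$. For linear $R$, a $k$-step scheme equals $P(R)$, where $P$ is a real polynomial of degree at most $k$ with $P(0)=1$.

(i) *Three steps do not suffice.* In the setting of (5.4), take $H=\mathbb C$, $M(u)=\pm iLu$ and $J(y,x)=\omega y$, with $|\omega-\frac12|\le\frac12$. This produces $R=1-\lambda$ for every $\lambda$ with $|\lambda|^2\le L|\operatorname{Im}\lambda|$.

For odd $m$ and large $L$, these maps include all $m$th roots of unity. If $k<m$, the mean of $P$ over those roots is $1$. Hence no fixed scheme with fewer than $m$ steps converges for all of them.

For large $L$, they also include $\lambda=2e^{i\pi/12}$. Each error-free cycle of the algorithm of [13], at $\rho=1$, then multiplies the error by a convex combination of $1,\lambda,\lambda^2,\lambda^3$. This has real part at least $1$, however the coefficients vary in $[0,1]$.

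(ii) *Negative coefficients are needed.* For $R=-I$, nonnegative coefficients give $S(v)=cv$ with $c\ge1$.

(iii) *Additivity is needed in Theorem 4.2.* Consider the isometries $R$ of Hilbert spaces for which $R$ or $-R$ is monotone. This class is admissible, since the last condition says that any two numbers $\langle R(u)-R(v),u-v\rangle$ have a nonnegative product.

Every member is bijective. To see this, let $U$ be its linear part and let $y$ be orthogonal to the closed range of $U$. Then $U^*y=0$, and semidefiniteness gives $(U+U^*)y=0$. Hence $Uy=0$, and $y=0$.

However, the class contains all plane rotations, and $\max_{|z|=1}|P(z)|\ge1$. So no single scheme works. The same rotations show that bijectivity of the finite-dimensional members is not enough, as the additive class of all Hilbert space isometries illustrates.

**Example 5.4 (no computable bound on the number of steps).** Consider the group with generators $w_1,w_2,\dots$ and a relation $w_i^{2T+1}=1$ whenever the $i$th Turing machine halts after exactly $T$ steps. By the embedding theorems of Higman–Neumann–Neumann and Higman [14, Chapter IV], it embeds in a finitely presented group $\Gamma$, with the $w_i$ given by computable words. Let $s_1,\dots,s_m$ be a generating set of $\Gamma$ closed under inverses.

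Let $\mathcal K_i$ consist of the maps
$$R(u_0,\dots,u_m)=R(0)+\big(u_0+U(w_i)u_0,\ U(s_1)u_1,\dots,U(s_m)u_m\big),$$
where $U$ is an orthogonal representation of $\Gamma$ on a Hilbert space. Each $U(s_j)$ is an expression in $R$. Its linearity and isometry, the relations of $\Gamma$, and the displayed form of $R$ are finitely many rational linear hypotheses. So $\mathcal K_i$ is a class as in Theorem 4.4, computable from $i$.

If machine $i$ halts after $T$ steps, then every member is bijective, because
$$(I+U(w_i))^{-1}=\tfrac12\sum_{j=0}^{2T}(-1)^jU(w_i)^j.$$
Otherwise $w_i$ has infinite order, and $I+U(w_i)$ is not surjective in the regular representation. Thus unique solvability is undecidable, and the search in Theorem 4.4 cannot be turned into a decision procedure.

In the halting case, use the regular representation with $R(0)=0$, $v=0$ and $f=(\delta_1,0,\dots,0)$. The solution has $2T+1$ nonzero entries of equal modulus. The output of a $k$-step scheme is supported on at most $(m+2)^k$ group elements. Hence (4.4) with $\theta=\frac12$ forces
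$$(m+2)^k\ge\tfrac34(2T+1).$$
A computable bound on $k$ in terms of the hypotheses would therefore decide the halting problem.
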